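# How the Speed of a Hybrid Three-Term Conjugate Gradient Algorithm Depends on the Units of the Objective Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid three-term conjugate gradient direction of Tian et al. has the denominator $\max\{y_k^Ts_k,\|g_k\|^2\}$, whose two entries scale differently when the objective is multiplied by a constant. We study the effect of this under exact line search. On a strictly convex quadratic with eigenvalues at most 1, the algorithm is the linear conjugate gradient method. Suppose instead that the initial gradient is not an eigenvector, and that either all eigenvalues are at least 10 or the spectral variance of the initial gradient is at least 32 times the largest eigenvalue. We prove that the algorithm then never terminates and converges to a zigzag. The limiting step size and rate are explicit and depend only on the extreme eigenvalues present in the initial gradient. As the objective is scaled up, the rate tends to the worst-case rate of steepest descent. Hence, for a quadratic with at least two distinct eigenvalues and almost every starting point, the algorithm is asymptotically slower than steepest descent on all sufficiently large multiples of the objective. For runs converging to a minimizer at which the Hessian is locally Lipschitz and has eigenvalues above 10, convergence is superlinear or has one of finitely many explicit rates.

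**Keywords:** three-term conjugate gradient method; hybrid denominator; scale dependence; asymptotic rate; zigzag; Lyapunov function

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is smooth with gradient $g$. Conjugate gradient (CG) methods solve (1) by the iteration $x_{k+1}=x_k+\alpha_kd_k$ with $d_0=-g_0$. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hestenes–Stiefel (HS) method [1] and the Polak–Ribière–Polyak (PRP) method [2,3] take $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$ with
$$\beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta^{PRP}_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$
Zhang, Zhou and Li [4,5] added a third term to each method to obtain descent for every step size. L. Zhang [6] merged the two denominators into $\max\{y_k^Td_k,\|g_k\|^2\}$. Tian, Wang, Pang, Zhang and Meng [7] combined these devices with a Dai–Liao parameter $t\ge0$ [8] in the direction
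$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-ts_k)}{D_k}s_k-\frac{g_{k+1}^Ts_k}{D_k}y_k,\qquad D_k=\max\{y_k^Ts_k,\|g_k\|^2\}.\tag{2}$$
They proved global convergence for uniformly convex functions and, with the modified secant vector of [9], for general functions.

Unlike the denominator of [6], $D_k$ compares a quantity of degree one in $f$ with a quantity of degree two. This suggests a question: *how fast is (2), and how does the answer depend on the units in which $f$ is measured?*

Exact asymptotic rates are known mainly for methods without memory. Akaike [10] proved that steepest descent on a quadratic converges to a zigzag, with a rate that varies with the starting point; see also [11,12]. Pronzato, Wynn and Zhigljavsky [13] and Huang et al. [14] extended this to families of gradient methods. Haycroft et al. [15] treated modified step lengths through optimal design theory. For restarted CG, Colbrook, Stepaniants and Townsend [16] recently gave a resolution of Forsythe's conjecture on limiting directions. For CG without restarts, Crowder and Wolfe [17] and Powell [18] showed that a nonstandard first direction can make the convergence on a quadratic only linear. Das Gupta et al. [19] obtained worst-case bounds for PRP on strongly convex functions. None of these results covers (2), which is never restarted and feeds each step size back into the next conjugate parameter.

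We prove a theorem of Akaike's type for (2) with exact line search. For $0<\lambda_-<\lambda_+$, let $a_*$ be the smallest positive root of
$$1-\frac{\lambda_++\lambda_-}{2}\,a+\frac{(\lambda_+-\lambda_-)^2}{4}\,a^3(1-a)=0,\qquad\text{and set}\quad \rho(\lambda_-,\lambda_+)=a_*(1-a_*)\frac{\lambda_+-\lambda_-}{2}.\tag{3}$$
Take a strictly convex quadratic and a starting point whose gradient is not an eigenvector, and let $\mu<L$ be the extreme eigenvalues present in that gradient. In small units ($L\le1$) the method terminates finitely. In large units (Assumption 1 below), $\alpha_k\to a_*$ and $\|g_{k+1}\|/\|g_k\|\to\rho(\mu,L)$, with no further dependence on the starting point. The use of a monotone quantity for the normalized iteration goes back to Akaike. Here that quantity has to be constructed from a first integral of an auxiliary differential equation.

Section 2 treats quadratic functions and Section 3 treats general functions. Section 4 compares the method with steepest descent, and Section 5 concludes.

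## 2. Motivation and Algorithm

The direction (2) satisfies $g_k^Td_k=-\|g_k\|^2$ when the line search is exact, that is, when $g_{k+1}^Td_k=0$ for all $k$. Then $y_k^Ts_k=\alpha_k\|g_k\|^2$, and (2) becomes
$$d_k=-g_k+\theta_k\beta_k^{PRP}d_{k-1}=-g_k+\theta_k\frac{g_k^Ty_{k-1}}{s_{k-1}^Ty_{k-1}}s_{k-1},\qquad \theta_k=\min\{1,\alpha_{k-1}\}.\tag{4}$$
So the branch $D_k=\|g_k\|^2$, which is identified with the PRP direction in [7], is in fact PRP damped by the last step size.

### 2.1. Algorithm for Quadratic Functions

**Algorithm 1** (the HTTCG method of [7] with exact line search).

- **Step 0.** Choose $x_0$, and put $d_0=-g_0$ and $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Find $\alpha_k>0$ with $g(x_k+\alpha_kd_k)^Td_k=0$, and put $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3.** Compute $d_{k+1}$ from (2), increase $k$ by one and return to Step 1.

**Remark 1.** The accelerated variant in [7] multiplies a Wolfe step by the secant factor of Andrei [20]. On a strictly convex quadratic this produces the exact step of Step 2.

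The modified secant variant in [7] replaces $y_k$ by $z_k$, where $z_k=y_k+C\|g_k\|^ps_k$ when $y_k^Ts_k\ge0$. With exact steps, only the denominator changes. If $y_k^Ts_k\ge10\|s_k\|^2$, $\alpha_k\le1/10$ and $C\|g_k\|^p\le90$, then $z_k^Ts_k\le\|g_k\|^2$, and the two variants give the same direction.

In the rest of this section, $f(x)=\frac12(x-x^*)^TA(x-x^*)$ with $A$ symmetric positive definite, and $g_0\ne0$. Let $\mu$ and $L$ be the smallest and largest eigenvalues on whose eigenspaces $g_0$ has a nonzero projection. Restricting $A$ to the Krylov space of $g_0$, we may assume that $\mu I\preceq A\preceq LI$ and that $\mu$ and $L$ are simple.

A *state* is a triple $w=(u,v,\theta)$ with $u,v$ orthonormal and $0<\theta\le1$. Put
$$H=u^TAu,\qquad K=u^TAv,\qquad R=v^TAv,$$
$$d=-u+\theta\frac KRv,\qquad \alpha=\frac1{d^TAd},\qquad g^+=u+\alpha Ad,\qquad q=\|g^+\|^2.$$
When $q>0$, define
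$$\Phi(w)=\big(g^+/\sqrt q,\ d/\|d\|,\ \min\{1,\alpha\}\big).$$
By (4), the states $w_k=(g_k/\|g_k\|,\,s_{k-1}/\|s_{k-1}\|,\,\theta_k)$, $k\ge1$, satisfy $w_{k+1}=\Phi(w_k)$, $\alpha(w_k)=\alpha_k$ and $q(w_k)=\|g_{k+1}\|^2/\|g_k\|^2$. A subscript $k$ denotes a value at $w_k$, and a superscript $+$ denotes a value at $\Phi(w)$. Expanding $d^TAd$ gives
$$\frac1\alpha=H-\theta(2-\theta)\frac{K^2}R\le H.\tag{5}$$

**Proposition 1.** *Each step of Algorithm 1 decreases $f$ at least as much as the exact steepest descent step from the same point. If $L\le1$, Algorithm 1 is the linear CG method and stops after at most $n$ steps.*

*Proof.* The first step is a steepest descent step. For $k\ge1$, the two decreases are $\frac12\alpha_k\|g_k\|^2$ and $\frac12\|g_k\|^2/H_k$, so (5) gives the first claim. If $L\le1$, then $\alpha_k\ge1/L\ge1$ for all $k$. Hence $\theta_k=1$ in (4). ∎

For $\theta<1$, define
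$$P=\frac{1-\theta}{\theta}R,\qquad M=\theta(1-\theta)\frac{K^2}R,\qquad U=PM=(1-\theta)^2K^2,\qquad T=\frac MP,$$
so that $\|d\|^2=1+T$. Let $S(\tau)=(1-\tau)/\tau^2$.

**Lemma 1.** *Let $\theta<1$.*

*(i) $u^Tg^+=-\alpha M$ and $\alpha M\le\theta/(1-\theta)$.*

*(ii) If $q>0$, then*
$$R^+=\frac1{\alpha(1+T)},\qquad K^+=\frac{q+\alpha M}{\alpha\sqrt{q(1+T)}}.$$
*If also $\alpha<1$, then $P^+=S(\alpha)/(1+T)$.*

*(iii) If $K\ne0$, then $q=E\alpha^2U(1+T)$ for some $E\ge1$, with $E=1$ exactly when $g^+\in\operatorname{span}\{u,v\}$. Moreover,*
$$K^+=\sqrt U\Big(\sqrt E+\frac{\nu}{\sqrt E}\Big),\qquad \nu=\frac1{\alpha(P+M)}.\tag{6}$$

*Proof.* By (5), $u^TAd=-H+\theta K^2/R=-1/\alpha-M$, which gives the identity in (i). Since $HR\ge K^2$, (5) also gives $1/\alpha\ge(1-\theta)^2K^2/R=M(1-\theta)/\theta$.

Part (ii) follows from $\|d\|^2=1+T$ and
$$(g^+)^TAd=(g^+)^T(g^+-u)/\alpha=(q+\alpha M)/\alpha.$$

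Finally, $v^Tg^+=-\alpha(1-\theta)K$. The projection of $g^+$ onto $\operatorname{span}\{u,v\}$ therefore has squared norm $\alpha^2(M^2+U)=\alpha^2U(1+T)$. This defines $E$, and substitution into (ii) gives (6). ∎

### 2.2. A Lyapunov Function

Call a state *admissible* if $K\ne0$, $R\ge10$ and $\theta\le1/10$. An admissible state has $P\ge90=S(1/10)$. By Lemma 1, if $w$ is admissible and $R^+\ge10$, then $\alpha\le1/10$ and $\Phi(w)$ is admissible.

The function $S$ is a decreasing diffeomorphism of $(0,1)$ onto $(0,\infty)$. Write
$$j(\tau)=-\frac{S(\tau)}{S'(\tau)}=\frac{\tau(1-\tau)}{2-\tau}.$$
We use the coordinates $\xi=\log P$ and $\eta=\frac12\log U$, in which $M=e^{2\eta-\xi}$ and $T=e^{2\eta-2\xi}$. Consider the differential equation
$$\frac{d\eta}{d\xi}=a(\xi,\eta),\qquad a(\xi,\eta):=S^{-1}(P+M).\tag{7}$$
Since $0<a<\min\{1,e^{-\xi/2}\}$, the solution through $(\xi,\eta)$ is global and has a finite limit $\Lambda(\xi,\eta)$ at $+\infty$. The function $\Lambda$ is constant along solutions.

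We also have $|\partial a/\partial\eta|\le2j(a)<2e^{-\xi/2}$, which is integrable at $+\infty$. The variational equation then shows that $\Lambda$ is $C^1$ with $\partial\Lambda/\partial\eta>0$. At an admissible state, $a\le1/10$ and
$$0<\Lambda-\eta\le2/\sqrt{90}<0.2109.\tag{8}$$

**Lemma 2.** *Let $w$ and $\Phi(w)$ be admissible, with $T\le1/9$ and $T^+\le0.115$. Then $\Lambda^+\ge\Lambda$. Equality implies $\alpha=a$, $E=1$ and $(P^+,M^+)=(P,M)$.*

*Proof.* Here $a$ denotes the fixed number $a(\xi,\eta)$. For $\tau$ between $a$ and $\alpha$, put
$$\bar\xi(\tau)=\xi+\log\frac{S(\tau)}{S(a)}.$$
Then $\bar\xi(a)=\xi$ and $\bar\xi{}'=-1/j$. Since $P(1+T)=S(a)$, Lemma 1(ii) gives $\bar\xi(\alpha)=\xi^+$.

Let $\bar\eta(\tau)$ be the value at $\bar\xi(\tau)$ of the solution of (7) through $(\xi,\eta)$. Let $\bar a,\bar P,\bar M,\bar T$ be the corresponding values of $a,P,M,T$. We must show that $\eta^+\ge\bar\eta(\alpha)$.

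Put $\nu(\tau)=1/(\tau S(a))$ and
$$G(\tau)=\log(1-\tau)+\log\min_{E\ge1}\Big(\sqrt E+\frac{\nu(\tau)}{\sqrt E}\Big).$$
By (6), $\eta^+-\eta\ge G(\alpha)$. The minimum equals $1+\nu$ for $\nu\le1$ and $2\sqrt\nu$ for $\nu\ge1$. Since $\nu(a)=a/(1-a)<1$, we get $G(a)=0$ and $G'=-\tilde a/j$, where
$$\tilde a(\tau)=\frac{\tau+(1-\tau)\psi(\tau)}{2-\tau},\qquad \psi=\min\Big\{\frac{\nu}{1+\nu},\frac12\Big\}.$$
As $\bar\eta{}'=-\bar a/j$, it follows that
$$\eta^+-\bar\eta(\alpha)\ge\int_\alpha^a\frac{\tilde a(\tau)-\bar a(\tau)}{j(\tau)}\,d\tau.\tag{9}$$
We compare both $\tilde a$ and $\bar a$ with $\ell(\tau)=(a+2\tau)/3$.

*Comparison of $\tilde a$ with $\ell$.* Direct expansion gives
$$3(2-\tau)(\tilde a-\ell)=3(1-\tau)(\psi-a)+(1-2\tau)(a-\tau).$$
The function $\psi$ is nonincreasing and $\psi(a)=a$. Hence $\tilde a-\ell$ has the sign of $a-\tau$.

*Comparison of $\bar a$ with $\ell$.* We first show that $\bar T<1/7$. Along solutions of (7), $\eta$ increases with $\xi$ and $T$ decreases.

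- If $\xi^+\ge\xi$, then $\bar T\le T\le1/9$.
- If $\xi^+<\xi$, then $\bar\eta(\alpha)\le\eta\le\eta^+-\log0.9$ by (6). Hence $\bar T\le\bar T(\alpha)\le T^+/0.81<1/7$.

Thus $m:=\bar M/(\bar P+\bar M)\le1/8$. Differentiating $S(\bar a)=\bar P+\bar M$ along the solution gives
$$\bar a'(\tau)=\frac{j(\bar a)}{j(\tau)}\big(1-2m(1-\bar a)\big)\ge\frac34\,\frac{j(\bar a)}{j(\tau)}.$$
Since $\bar P\ge90$, both $\bar a$ and $\tau$ lie in $(0,1/10]$. On this interval $j$ increases, while $j\sqrt S=(1-\tau)^{3/2}/(2-\tau)$ decreases. Also,
$$S(\bar a)=S(\tau)\frac{1+\bar T}{1+T}\le\frac87S(\tau).$$
So $j(\bar a)/j(\tau)$ is at least $1$ if $\bar a\ge\tau$, and at least $\sqrt{S(\tau)/S(\bar a)}\ge\sqrt{7/8}$ otherwise. Therefore $\bar a'\ge\frac34\sqrt{7/8}>\frac23$. Since $\bar a(a)=a$, the difference $\ell-\bar a$ also has the sign of $a-\tau$.

The integral in (9) is thus positive when $\alpha\ne a$. When $\alpha=a$, we have $\xi^+=\xi$ and $\nu<1$. Then (6) gives $\eta^+\ge\eta$, with equality only for $E=1$. ∎

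The remaining steps are handled by a bounded correction. Let $h$ be the continuous function that equals $0$ on $[0,1/9]$, equals $0.32$ on $[0.115,\infty)$ and is affine in between. Define $V=\Lambda+h(T)$. By (8), admissible states satisfy
$$\eta\le V\le\eta+0.531.\tag{10}$$

**Lemma 3.** *If $w$ and $\Phi(w)$ are admissible, then $V^+\ge V$. Equality implies $\alpha=a$, $E=1$ and $(P^+,M^+)=(P,M)$.*

*Proof.* From (6), (8) and $\log0.9>-0.1054$, we obtain
$$\Lambda^+-\Lambda\ge\log\big(\sqrt E+\nu/\sqrt E\big)-0.3163.$$

*Case (i): $T>1/9$.* Lemma 1(i) gives $\nu=\frac1{\alpha M}\cdot\frac T{1+T}\ge0.9$. The logarithm is then at least $\log1.9>0.6418$, so
$$V^+-V>0.6418-0.3163-0.32>0.$$

*Case (ii): $T\le1/9$ and $T^+>0.115$.* Here $V^+-V\ge0.32-0.3163>0$.

*Case (iii): $T\le1/9$ and $T^+\le0.115$.* Here $h(T)=0$ and Lemma 2 applies. ∎

### 2.3. Convergence Rate for Quadratic Functions

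The spectral variance of the initial gradient is
$$\sigma^2=\frac{\|Ag_0\|^2}{\|g_0\|^2}-\Big(\frac{g_0^TAg_0}{\|g_0\|^2}\Big)^2.$$

**Assumption 1.** *The vector $g_0$ is not an eigenvector of $A$, and either (a) $\mu\ge10$ or (b) $\sigma^2\ge32L$.*

Neither alternative bounds the condition number, and (b) allows arbitrarily small $\mu$. If $g_0$ is not an eigenvector, both hold for $cf$ once $c$ is large.

**Lemma 4.** *Under Assumption 1, Algorithm 1 does not stop, all $w_k$ lie in a compact set of admissible states, and $V(w_k)$ converges.*

*Proof.* The first step is a steepest descent step, so $R_1=1/\alpha_0$ and $K_1=\sigma>0$. If $w_1,\dots,w_k$ are admissible, then Lemma 3 and (10) give
$$U_k\ge e^{-1.062}U_1>U_1/3.\tag{11}$$
In particular, $q_k>0$ by Lemma 1(iii).

Under (a), every state has $R\ge10$, and admissibility follows by induction.

Under (b), we use $K^2\le HR\le LR$. This gives $R_1\ge32$ and $\theta_1\le1/32$, so $w_1$ is admissible and $U_1\ge(31/32)^2\cdot32L>30L$. If $w_1,\dots,w_k$ are admissible, then (6) and (11) give
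$$LR_{k+1}\ge K_{k+1}^2\ge U_k>10L.$$
Hence $w_{k+1}$ is admissible.

Compactness follows from (11) and $\theta_k\ge1/L$. The sequence $V(w_k)$ is nondecreasing and bounded. ∎

The next lemma adapts LaSalle's invariance principle [21]. It holds for any symmetric positive definite $A$, and it allows the perturbations needed in Section 3.

**Lemma 5.** *Let $(w_k)$ be a sequence in a compact set of admissible states. Suppose that $w_{k+1}-\Phi(w_k)\to0$ and that $V(w_k)$ converges. Then $A$ has eigenvalues $\lambda_-<\lambda_+$ for which the numbers in (3) satisfy $a_*\le1/10$ and $\rho\le1$, and*
$$\alpha(w_k)\to a_*,\qquad q(w_k)\to\rho^2,\qquad M(w_k)\to\frac{\rho^2}{1-a_*}.$$
*The squared norms of the projections of $u_k$ onto the eigenspaces of $\lambda_\pm$ tend to $\frac12\big(1\pm\frac{a_*\rho}{1-a_*}\big)$.*

*Proof.* Let $\Omega$ be the set of cluster points. By continuity, $\Phi(\Omega)=\Omega$ and $V$ is constant on $\Omega$. So every $w\in\Omega$ satisfies the equality conditions of Lemma 3. Applying these conditions also to a preimage of $w$ in $\Omega$ gives $\theta=\alpha=a$.

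Since $E=1$, the plane $\Pi=\operatorname{span}\{u,v\}$ is the same for $w$ and $\Phi(w)$, and it contains $Ad$ and $Ad^+$. The vectors $d,d^+\in\Pi$ are independent, because $(u^+)^Td=0$ and $(u^+)^Td^+=-1$. Thus $\Pi$ is invariant under $A$. The eigenvalues $\lambda_\pm$ of $\begin{pmatrix}H&K\\K&R\end{pmatrix}$ are therefore eigenvalues of $A$, and they are distinct because $K\ne0$.

From $\theta=\alpha=a$, $P+M=S(a)$, (5) and Lemma 1(iii), we obtain
$$R=\frac1a-\frac{aM}{1-a},\qquad H=\frac1a+\frac{(2-a)M}{1-a},\qquad K^2=\frac{PM}{(1-a)^2},\qquad q=(1-a)M.$$
With $\delta=(\lambda_+-\lambda_-)/2$, it follows that
$$\frac{\lambda_++\lambda_-}2=\frac1a+M,\qquad \delta^2=\frac{M}{a^2(1-a)},\qquad \sqrt q=a(1-a)\delta.\tag{12}$$
Hence $a$ solves the equation in (3). Lemma 1(i) gives $q\le1$.

For $0<\tau\le a$, we have $\tau(1-\tau)\delta\le1$. The function $\phi(\tau)=1/\tau+\tau^2(1-\tau)\delta^2$ therefore satisfies
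$$\tau^2\phi'(\tau)\le-1+\frac{\tau(2-3\tau)}{(1-\tau)^2}<0.$$
So $a$ is the smallest positive root, which means $a=a_*$ and $q=\rho^2$. The stated projections follow from $u\in\Pi$ and
$$H-\frac{\lambda_++\lambda_-}2=\frac M{1-a}=\delta\,\frac{a\rho}{1-a}.$$

It remains to show that only one pair $(\lambda_-,\lambda_+)$ occurs. The eigenvalue pair of the $2\times2$ matrix is a continuous function of $w$. On $\Omega$ it takes finitely many values and is unchanged by $\Phi$. Along $(w_k)$, it therefore has finitely many cluster points and its increments tend to zero. Hence it converges. ∎

To identify the pair, we show that the extreme components of the gradient cannot die out. Let $e_\mu$ and $e_L$ be the normalized projections of $g_0$ onto the two extreme eigenspaces.

**Lemma 6.** *Under Assumption 1, the ratios $\zeta_k(\lambda)=e_\lambda^Tg_{k+1}/e_\lambda^Tg_k$, $\lambda\in\{\mu,L\}$, are well defined, and for all $k\ge0$,*
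$$\zeta_k(\mu)\ge\tfrac12(1-\alpha_k\mu)>0,\qquad -\zeta_k(L)\ge\tfrac13(\alpha_kL-1)>0.$$

*Proof.* Since $K_k\neq0$, both $H_k$ and $R_k$ lie in $(\mu,L)$. Then $1/\alpha_0=R_1$, (5) and Lemma 1(ii) give $\mu<1/\alpha_k<L$.

Write $\beta_k=\beta_k^{PRP}$. By Lemma 4, $d_k=-g_k+\beta_ks_{k-1}$ for $k\ge1$. Hence $\zeta_0=1-\alpha_0\lambda$ and
$$\zeta_k=1-\alpha_k\lambda+\alpha_k\beta_k\Big(1-\frac1{\zeta_{k-1}}\Big).\tag{13}$$
The claims hold for $k=0$. Assume them for $k-1$, and put $\theta=\theta_k=\alpha_{k-1}$ and $N=K_k^2/R_k$.

By Lemma 1(i), or by orthogonality when $k=1$, we have $g_k^Tg_{k-1}\le0$. Thus $K_k\ge\|g_k\|/\|s_{k-1}\|$, and
$$0<\beta_k=\theta\,\frac{K_k}{R_k}\,\frac{\|g_k\|}{\|s_{k-1}\|}\le\theta N.$$

*Case (i): $\lambda=\mu$.* Put $X=1-\theta\mu\in(0,1)$. Since $(H_k-\mu)(R_k-\mu)\ge K_k^2$ and $R_k\le1/\theta$, we have $H_k-\mu\ge N/X$. By (5), $1/\alpha_k-\mu\ge N(1/X-2\theta)$. As $\theta\le1/4$,
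$$\beta_k\Big(\frac1{\zeta_{k-1}}-1\Big)\le\theta N\Big(\frac2X-1\Big)\le\frac12\Big(\frac1{\alpha_k}-\mu\Big).$$
The claim follows from (13).

*Case (ii): $\lambda=L$.* Put $Y=\theta L-1>0$ and $T_0=0$. For $k\ge2$, (5) at $w_{k-1}$ gives $L-1/\theta\ge2M_{k-1}\ge180\,T_{k-1}$. So $\theta T_{k-1}\le Y/180$ for all $k\ge1$. Since $L/R_k=(1+Y)(1+T_{k-1})$,
$$\theta\Big(\frac L{R_k}-1\Big)=\theta Y+(1+Y)\theta T_{k-1}\le\frac{Y(19+Y)}{180}.$$
From $(L-H_k)(L-R_k)\ge K_k^2$ and (5), we obtain
$$L-\frac1{\alpha_k}\ge N\Big(\theta(2-\theta)+\frac1{L/R_k-1}\Big)\ge\theta N\Big(1.9+\frac{180}{Y(19+Y)}\Big).$$
By (13), it suffices to show that $\theta N(1+3/Y)\le\frac23(L-1/\alpha_k)$. This follows from
$$3\le\frac4{15}Y+\frac{120}{19+Y}.$$
The second term is at least $3$ when $Y\le21$, and the first exceeds $3$ when $Y\ge21$. ∎

**Theorem 1.** *Let $f$ be a strictly convex quadratic and let Assumption 1 hold. Let $a_*$ and $\rho=\rho(\mu,L)$ be given by (3), and put $\epsilon=a_*\rho/(1-a_*)$. Then Algorithm 1 does not terminate, and*
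$$\alpha_k\to a_*,\qquad \frac{\|g_{k+1}\|}{\|g_k\|}\to\rho,\qquad \frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}\to\rho^2,$$
$$\frac{g_k}{\|g_k\|}-\sqrt{\frac{1-\epsilon}2}\;e_\mu-(-1)^k\sqrt{\frac{1+\epsilon}2}\;e_L\to0.$$
*With $\kappa=L/\mu$, the rate satisfies*
$$\frac2{\kappa+1}\le1-\rho\le\frac2{\kappa+1}\Big(1-\frac8{L+\mu}\Big)^{-1/2}.\tag{14}$$

*Proof.* Lemmas 4 and 5 provide a pair $\lambda_-<\lambda_+$ in $[\mu,L]$. For the moment, let $a$ and $\rho$ be the numbers (3) for this pair. Since $\beta_{k+1}=q_k+\alpha_kM_k$, we have
$$\alpha_k\beta_k\to b:=\frac{a\rho^2}{1-a}\le\frac{\rho^2}9.$$
Equation (12) becomes
$$a\lambda_\pm=1+b\pm(\rho+b/\rho).\tag{15}$$

Let $Z_+=\liminf|\zeta_k(L)|$ and $Z_-=\liminf\zeta_k(\mu)$. Both are finite by (13) and Lemma 6. Lemma 6, (15) and $\rho\le1$ give $Z_\pm\ge\rho/3\ge\sqrt b$. Taking lower limits in (13) and using (15), we obtain
$$Z_++\frac b{Z_+}=\rho+\frac b\rho+a(L-\lambda_+),\qquad Z_-+\frac b{Z_-}=\rho+\frac b\rho+a(\lambda_--\mu).$$
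The function $x+b/x$ is strictly increasing on $[\sqrt b,\infty)$. If $\lambda_+<L$, then $Z_+>\rho$. This would force $|e_L^Tg_k|/\|g_k\|\to\infty$, which is impossible. So $\lambda_+=L$, and in the same way $\lambda_-=\mu$.

The limits of the step sizes, gradient ratios and directions now follow from Lemma 5 and the signs in Lemma 6. The limit for function values follows from $f(x_k)-f(x^*)=\frac12\|g_k\|^2u_k^TA^{-1}u_k$, because $u_k^TA^{-1}u_k$ has a positive limit.

Finally, put $\rho_0=(\kappa-1)/(\kappa+1)$. Equation (12) gives
$$a(1-a)\frac{L+\mu}2=1-a(1-\rho^2)\le1,\qquad \rho=\rho_0\big(1-a(1-\rho^2)\big).$$
The first relation gives $(1-2a)^2\ge1-8/(L+\mu)$, which is positive because $L\ge10$. The second gives
$$1-\rho_0\le1-\rho\le1-\rho_0+2a(1-\rho).$$
Together these prove (14). ∎

**Remark 2.** Under Assumption 1, every step has $y_k^Ts_k\ge10\|s_k\|^2$ and $\alpha_k\le1/10$, so the HS branch of (2) is never selected. Also, $\|g_k\|^2\le2L(f(x_0)-f(x^*))$. By Remark 1, Theorem 1 therefore holds for the modified secant variant when $x_0$ is sufficiently close to $x^*$.

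## 3. Convergence Rate for General Nonlinear Functions

**Assumption 2.** *The function $f$ has a Lipschitz continuous Hessian near a stationary point $x^*$, and all eigenvalues of $A=\nabla^2f(x^*)$ exceed 10.*

**Theorem 2.** *Let Assumption 2 hold. Suppose that Algorithm 1, or its modified secant variant with exact line search, generates an infinite sequence $x_k\to x^*$. Then $\|g_{k+1}\|/\|g_k\|$ converges. Its limit is either $0$ or $\rho(\lambda_-,\lambda_+)$ for two eigenvalues $\lambda_-<\lambda_+$ of $A$.*

*Proof.* All statements below concern large $k$. Write $y_k=A_ks_k$, where $A_k\succeq10I$ is the average Hessian on the step. Then
$$\varepsilon_k:=\|A_k-A\|=O(\|x_k-x^*\|+\|x_{k+1}-x^*\|).$$
Since $\|d_k\|\ge\|g_k\|$, we have $\alpha_k=\|g_k\|^2/d_k^TA_kd_k\le1/10$. By Remark 1, both variants use (4) with $\theta_{k+1}=\alpha_k$.

It follows from (4) that $\|d_k\|=O(\|g_k\|)$. So $\alpha_k\ge\underline\alpha$ for some $0<\underline\alpha\le1/\|A\|$. Strong convexity and $g_{k+1}^Ts_k=0$ give
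$$f(x_k)-f(x_{k+1})\ge5\|s_k\|^2\ge5\underline\alpha^2\|g_k\|^2.$$
Thus $x_k\to x^*$ R-linearly, and $\varepsilon_k':=\varepsilon_{k-1}+\varepsilon_k$ is summable.

Define $\Phi$ and $V$ using the matrix $A$. The states $w_k$ lie in the compact set $W$ of states with $\underline\alpha\le\theta\le1/10$. The quantities $d_k/\|g_k\|$, $\alpha_k$ and $g_{k+1}/\|g_k\|$ differ from $d(w_k)$, $\alpha(w_k)$ and $g^+(w_k)$ by $O(\varepsilon'_k)$. Hence
$$\frac{\|g_{k+1}\|}{\|g_k\|}-\sqrt{q(w_k)}\to0.$$
Moreover, $w_{k+1}-\Phi(w_k)=O(\varepsilon'_k)$ on any set of indices where $q(w_k)$ is bounded away from zero.

If $q(w_k)\to0$, the limit is $0$. Otherwise, Lemma 1(ii) shows that $K(w_k)$ is bounded away from zero along a subsequence. By (10), there is then a constant $V_0$ such that $V(w_k)\ge V_0$ infinitely often.

The set $W_0=\{w\in W:K\ne0,\ V\ge V_0-1\}$ is compact and consists of admissible states. By Lemma 3, it is mapped into itself by $\Phi$. On $W_0$, the function $q\ge\alpha^2U$ is bounded away from zero, and $V$ is Lipschitz near $W_0$. Therefore
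$$V(w_{k+1})\ge V(w_k)-O(\varepsilon'_k)\qquad\text{whenever }w_k\in W_0.$$
Start from a sufficiently late index with $V(w_k)\ge V_0$. Summability keeps all subsequent states in $W_0$ and makes $V(w_k)$ converge. Lemma 5 now gives the result. ∎

## 4. Comparison with the Steepest Descent Method

Let $f$ again be a strictly convex quadratic. Exact steepest descent is unaffected by replacing $f$ with $cf$. By (4), Algorithm 1 for $cf$ approaches steepest descent over any fixed number of steps as $c\to\infty$. We show that their asymptotic rates nevertheless stay apart.

Let $\lambda_1<\dots<\lambda_r$, $r\ge2$, be the distinct eigenvalues of $A$, and let $\kappa=\lambda_r/\lambda_1$. Let $\pi_i$ be the squared norm of the projection of $g_0/\|g_0\|$ onto the $i$th eigenspace. Steepest descent acts on the simplex of these weights by
$$\Psi(\pi)_i\propto\pi_i\Big(\lambda_i-\sum_l\pi_l\lambda_l\Big)^2.$$
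We use Akaike's theorem [10] in the following form (see also [12,13]). If $\pi_1\pi_r>0$, then $\Psi^{2k}(\pi)\to(\omega,0,\dots,0,1-\omega)$ for some $\omega=\omega(\pi)\in(0,1)$. The ratio of successive errors in $f$ then tends to
$$\frac{\omega(1-\omega)(\kappa-1)^2}{\kappa+\omega(1-\omega)(\kappa-1)^2}.\tag{16}$$
This is smaller than the Kantorovich bound $(\kappa-1)^2/(\kappa+1)^2$ unless $\omega=1/2$. Pulling back null sets under Akaike's map, as in the next proof, is also used by Yu [22].

**Lemma 7.** *For almost every $x_0$, we have $\omega\ne1/2$.*

*Proof.* The map $\Psi^2$ fixes every point of the open edge joining the first and last vertices. This settles the case $r=2$.

For $r>2$, the map $\Psi^2$ is rational. It multiplies each intermediate weight by a factor whose value at the midpoint of this edge is
$$\Big(\frac{2\lambda_i-\lambda_1-\lambda_r}{\lambda_r-\lambda_1}\Big)^4<1.$$
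It changes the first weight by an amount of the order of the intermediate weights. Its iterates therefore converge uniformly on a small complex neighborhood of the midpoint. So $\omega$ is analytic there, and it is not constant on the edge. Thus $\{\omega=1/2\}$ is null near the midpoint.

Every orbit with $\omega=1/2$ enters this neighborhood, so it suffices to show that preimages of null sets under $\Psi$ are null. If $\Psi(\pi)=\pi'$ is interior, then $\pi_i\propto\pi_i'/(\lambda_i-x)^2$, where $x$ is one of the $r-1$ simple zeros of $\sum_i\pi_i'/(\lambda_i-x)$. Hence $\Psi$ has finitely many smooth inverse branches on the open simplex. The interior points that are mapped to the boundary lie on finitely many hyperplanes.

Finally, $x_0\mapsto\pi$ is a submersion wherever all weights are positive, so the exceptional starting points form a null set. ∎

**Theorem 3.** *Let $f$ be a strictly convex quadratic whose Hessian has at least two distinct eigenvalues. For almost every $x_0$, there is $c_0$ with the following property. For all $c\ge c_0$, the iterates $x_k$ of Algorithm 1 applied to $cf$ and the iterates $\tilde x_k$ of exact steepest descent, both started at $x_0$, satisfy*
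$$\frac{f(\tilde x_k)-f(x^*)}{f(x_k)-f(x^*)}\to0\quad\text{geometrically}.$$

*Proof.* Almost every $x_0$ has $\pi_1\pi_r>0$ and $\omega\ne1/2$. Assumption 1 holds for $c\ge10/\lambda_1$. By (14), $\rho(c\lambda_1,c\lambda_r)\to(\kappa-1)/(\kappa+1)$ as $c\to\infty$. So $\rho(c\lambda_1,c\lambda_r)^2$ exceeds (16) for all large $c$, and Theorem 1 gives the claim. ∎

Table 1 evaluates the formulas for $A=c\,\mathrm{diag}(1,3)$ and $g_0$ parallel to $(1,0.1)^T$.

**Table 1.** Limiting ratio of successive errors in $f$, computed from Proposition 1, (3) and (16).

| Scale | Algorithm 1 | Steepest descent |
|---|---|---|
| $c\le1/3$ | terminates in two steps | 0.0129 |
| $c=10$ | 0.2309 | 0.0129 |
| $c=100$ | 0.2481 | 0.0129 |
| $c\to\infty$ | 0.2500 | 0.0129 |

## 5. Conclusions

With exact line search, the hybrid denominator of [7] damps the PRP parameter by the last step size. On a strictly convex quadratic with $L\le1$, the damping is inactive and the method is linear CG. Under Assumption 1, the damping is active at every step and drives the method to a single zigzag, whose rate is within the factor in (14) of the worst case of steepest descent. By Theorem 3, a sufficiently weak conjugate term can improve each individual step and still slow the long-run convergence. On quadratics, the effect disappears if $f$ is scaled so that $L\le1$, or if the scale-invariant denominator of [6] is used with $d_k$ in place of $s_k$.

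The constants 10 and 32 were chosen for convenience and are not claimed to be sharp. The intermediate scales, where $L>1$ but Assumption 1 fails, remain open. So does the rate under inexact Wolfe steps without acceleration.
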